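# Explorations, repetitions and run length: the exact minimax risk of Sobol' index estimation for black-box steady-state models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the quantity of interest of a stochastic model is a long-run mean, a budget of $T$ simulation steps must be shared among explorations of the input space, repetitions and run length. We determine the minimax mean squared error, with its exact asymptotic constant, for the Sobol' indices and the average of such a quantity. The model is a Markov chain with bounded outputs and arbitrary measurable dependence on the inputs. It may be restarted from any saved state, but its random numbers cannot be controlled. If the initialization bias decays geometrically, the minimax risk for a Sobol' index is asymptotic to $4(\sigma^2/v)(\log^*T)^2/T$. Here $\sigma^2$ bounds the long-run variance from above, $v$ bounds the variance of the quantity of interest from below, and $\log^*$ is the iterated logarithm. A regularized multilevel estimator attains this risk without knowing $\sigma$, $v$ or the geometric rate. If the bias decays like $t^{-a}$ with $a>1/2$, then $\log^*T$ is replaced by $\log\log T/\log(2a)$. Under a Doeblin condition the first formula still holds, whereas the best order is $(\log\log T)^2/T$ without repetitions and $(\log T)/T$ for balanced designs.

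## 1 Introduction

Sensitivity analysis of a stochastic model is usually applied to a deterministic quantity of interest (QoI), such as the expected output given the inputs. Two Monte Carlo loops are then needed. One explores the inputs, and the other repeats the model at each of them. Mazo (2021) and Kouye and Mazo (2022) studied how to divide a budget $T$ between the two loops when estimating Sobol' indices. The latter authors regularized the estimator and derived an allocation of the type that gives the classical mean squared error (MSE) of order $T^{-2/3}$ (Gordy and Juneja, 2010). They asked for a convergence rate with vanishing regularization, a minimax lower bound, and a comparison with multilevel methods.

When one run gives an unbiased estimate of the QoI, the bias of nested estimation can be removed algebraically. A bounded number of repetitions then estimates the variance of a conditional expectation with MSE of order $1/T$ (Sun et al., 2011; Goda, 2017; Zhang and Chen, 2026). Many QoIs are not of this kind. An endemic prevalence or the occupancy of a queue is a long-run mean, and finite runs are biased by their initial state. The same difficulty arises whenever the inner loop is a Markov chain Monte Carlo algorithm, as for cut distributions (Plummer, 2015). With a single input one can pay for one warm-up and make one long run (Whitt, 1991). In a nested problem, every exploration needs its own warm-up.

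Initialization bias can be removed by coupling two copies of the chain (Glynn and Rhee, 2014; Jacob et al., 2020; Kahalé, 2022), and Wang and Wang (2022) applied this to nested expectations. These methods need a suitable coupling, and hence some control over the transitions. For a black box, Asmussen et al. (1992) showed that stationarity cannot in general be detected. Lower bounds for adaptive nested sampling, such as those of Lee and Valiant (2021) and Nguyen (2027), concern independent inner samples. We know of no earlier determination of the minimax risk when the inner loop is a black-box Markov chain.

In this paper we answer the three questions of Kouye and Mazo for long-run QoIs. For bounded outputs and geometrically decaying bias, with no regularity in the inputs and no control of the random numbers, the minimax MSE of a Sobol' index is

$$
(4+o(1))\,\frac{\sigma^2}{v}\,\frac{(\log^*T)^2}{T}.
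$$

Here $\sigma^2/v$ is the bound on the noise-to-signal ratio that defines the class of models, and $\log^*T$ is the number of logarithms needed to bring $T$ down to at most one. Almost all the cost of warming up can therefore be avoided without a coupling, but no adaptive procedure attains the order $1/T$ uniformly. Repetitions turn out to be necessary for optimality, even under a Doeblin condition.

Section 2 describes the models and the admissible procedures. Section 3 constructs a multilevel nested estimator. Section 4 applies it to Sobol' indices and states the minimax theorems. Section 5 gives an algorithm and two illustrations, and Section 6 concludes. The proofs are in the appendices.

## 2 Sensitivity analysis of steady-state stochastic models

Let $X$ be uniform on $[0,1]^p$, and let $u$ be a nonempty proper subset of $\{1,\dots,p\}$. Other independent inputs are obtained by quantile transforms.

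A *model* is a measurable family of Markov kernels $P_x$, $x\in[0,1]^p$, on $[-B,B]\times\mathbb R^{\mathbb N}$. This space only serves to store the state of the simulator. A *run* at $x$ is a chain $W_0=w_0,W_1,\dots$ with kernel $P_x$, where $w_0$ is fixed. The output $Y_t$ is the first coordinate of $W_t$, and the QoI is

$$
Q(x)=\lim_{t\to\infty}\mathbb E_xY_t .
$$

Write $Q=Q(X)$ and $Q_u=\mathbb E[Q\mid X_u]$. The targets are the mean $\mu=\mathbb EQ$ and the Sobol' index

$$
S_u=\frac{\operatorname{Var}Q_u}{V}=g(\theta)=\frac{\theta_3-\theta_2^2}{\theta_1-\theta_2^2},
\qquad V=\operatorname{Var}Q,\quad \theta=(\mathbb EQ^2,\ \mathbb EQ,\ \mathbb EQ_u^2).
$$

Total indices are covered by taking complements.

Fix $\sigma,v>0$, $K\ge0$ and $B\ge\sigma+3\sqrt v$. Let $r:[1,\infty)\to(0,\infty)$ be nonincreasing with limit zero.

**Assumption 1.** For all $x$ and all integers $t,n\ge1$, $s\ge0$:

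- (a) $|\mathbb E_xY_t-Q(x)|\le r(t)$;
- (b) $\operatorname{Var}_x(Y_{s+1}+\dots+Y_{s+n})\le\sigma^2n+K$;
- (c) $V\ge v$.

Let $\mathcal M_r$ be the class of these models. For $0<\gamma<1$, let $\mathcal D_\gamma$ be the class of models satisfying (b), (c) and the Doeblin condition

$$
|P_x(w,E)-P_x(w',E)|\le\gamma\quad\text{for all }x,w,w'\text{ and measurable }E. \tag{1}
$$

Iterating (1) gives

$$
|\mathbb E_xY_t-Q(x)|\le2B\gamma^t,\qquad |\operatorname{Cov}_x(Y_s,Y_t)|\le B^2\gamma^{|s-t|}. \tag{2}
$$

A *procedure* with budget $T$ makes at most $T$ calls and returns an estimate. In each call it chooses an input $x$ and a state $w$, and observes a fresh draw from $P_x(w,\cdot)$. The state $w$ is either $w_0$ or any state returned earlier, at any input. The choices may be randomized and may depend on the whole past. Thus runs may be extended, branched, or started from a state reached at another input.

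For a target $\varphi\in\{\mu,S_u\}$ and a class $\mathcal C$, the minimax risk is

$$
\mathcal R_T(\varphi;\mathcal C)=\inf_{\text{procedures}}\ \sup_{\mathcal C}\ \mathbb E(\widehat\varphi-\varphi)^2 .
$$

It will be expressed through a function $A$ that counts how often the map $t\mapsto r(t)^{-2}$ must be iterated to reach $T$.

**Assumption 2.** There are a nondecreasing function $A:[2,\infty)\to\mathbb R$ and a constant $C_A$ such that

$$
\lim_{t\to\infty}\{A(r(t)^{-2})-A(t)\}=1,\qquad
A(t^\lambda)-A(t)\le C_A\log\lambda\quad(t\ge2,\ \lambda\ge1).
$$

This implies $A(t)\to\infty$ and $A(t)=O(\log\log t)$. There are two main examples.

*Polynomial decay.* If $r(t)=Ct^{-a}$ with $a>1/2$, take $A(t)=\log\log t/\log(2a)$.

*Exponential decay.* If $r(t)=C\exp(-ct^\beta)$ with $C,c,\beta>0$, take

$$
A(t)=t\quad(0\le t\le1),\qquad A(t)=1+A(\log t)\quad(t>1). \tag{3}
$$

Then $|A(t)-\log^*t|\le1$. The function $A$ is 1-Lipschitz in $t$, in $\log\log t$ and, for large $t$, in $\log\log\log t$. Hence $A(t')-A(t)\to0$ whenever $\log t'/\log t\to\beta$, and Assumption 2 follows.

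## 3 Multilevel nested Monte Carlo estimation

### 3.1 Repeating short runs

Fix an integer $k\ge2$. A *block* consists of inputs $X^1,\dots,X^k$ that share one draw of $X_u$ and have independent draws of the other coordinates. For $y,y'\in\mathbb R^k$ and $\bar y=(y+y')/2$, put

$$
\Phi(y,y')=\Big(\frac1k\sum_jy_jy_j',\ \ \frac1k\sum_j\bar y_j,\ \ \frac1{k(k-1)}\sum_{i\ne j}\bar y_i\bar y_j\Big).
$$

For a function $q$ of the input, write $\Phi(q)$ for the value at $y_j=y_j'=q(X^j)$. Then $\mathbb E\Phi(Q)=\theta$.

Given a block and integers $t,m$, make $2m$ independent runs of length $(k+1)t$ at each $X^j$. Discard the first $t$ outputs of each run. Let $y_j$ be the average of the remaining outputs over the first $m$ runs, and $y_j'$ the average over the other $m$ runs. Set $\Theta(t,m)=\Phi(y,y')$. Only independent averages are multiplied, so

$$
\mathbb E[\Theta(t,m)\mid\text{block}]=\Phi(Q^{(t)}),\qquad
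Q^{(t)}(x)=\frac1{kt}\sum_{s=t+1}^{(k+1)t}\mathbb E_xY_s . \tag{4}
$$

This does not depend on $m$, and $|Q^{(t)}-Q|\le r(t)$.

Let $t_0<\dots<t_L$ be powers of two. Define

$$
D_0=\Theta(t_0,1),\qquad D_\ell=\Theta(t_\ell,1)-\Theta(t_{\ell-1},\,t_\ell/t_{\ell-1})\quad(1\le\ell\le L).
$$

The two terms of $D_\ell$ use the same block and independent runs. One copy of $D_\ell$ costs at most $4k(k+1)t_\ell$ calls. With independent copies $D_\ell^{(i)}$, the estimator

$$
\widehat\theta=\sum_{\ell=0}^L\frac1{n_\ell}\sum_{i=1}^{n_\ell}D_\ell^{(i)},\qquad
n_\ell=\Big\lfloor\frac{T}{4k(k+1)(L+1)t_\ell}\Big\rfloor, \tag{5}
$$

therefore respects the budget. If every $n_\ell\ge1$, then under Assumption 1

$$
\mathbb E\|\widehat\theta-\theta\|^2\le C\Big[\frac{L+1}{T}\Big(t_0+\sum_{\ell=1}^L\big\{1+t_\ell\,r(t_{\ell-1})^2\big\}\Big)+r(t_L)^2\Big], \tag{6}
$$

where $C$ depends only on $k$ and the class; see Appendix A.

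The telescoping sum is that of multilevel Monte Carlo (Giles, 2008). Multiplying independent replicates is a standard device (Sun et al., 2011; Goda, 2017). The additional feature here is that the shorter run is repeated until it is as precise as the longer one. By (6), $t_\ell$ may then be as large as $r(t_{\ell-1})^{-2}$. Under geometric decay, the run lengths can grow like a tower of exponentials.

### 3.2 Choice of the levels

For large $T$, let $k=\lceil\log A(T)\rceil$. Let $F(t)$ be the smallest power of two $s\ge1$ with $r(s)^2\le1/(k^3t)$. Iterate $F$ from $T$ until the first value that does not exceed $\sqrt{A(T)}$, and label the values

$$
t_L=F(T),\quad t_{L-1}=F(t_L),\quad\dots,\quad t_0=F(t_1)\le\sqrt{A(T)}. \tag{7}
$$

For $\omega\in\mathbb R^3$, put $\Gamma(\omega)=\mathbb E(2\omega_1Q+\omega_2+2\omega_3Q_u)^2$.

**Proposition 1.** *Under Assumptions 1(a), 1(b) and 2, the schedule (7) is well defined for large $T$, and $L\sim A(T)$. Uniformly in the model and in $\omega$,*

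$$
\mathbb E\big(\omega^\top(\widehat\theta-\theta)\big)^2\le\big\{4\sigma^2\Gamma(\omega)+o(1)\|\omega\|^2\big\}\frac{A(T)^2}T,
\qquad
\mathbb E\|\widehat\theta-\theta\|^4=o\Big(\frac{A(T)^2}T\Big).
$$

**Remark 1.** The proof uses Assumption 1(a) only for $t>t_0$, and $t_0\to\infty$. Every geometric bound is eventually smaller than $e^{-\sqrt t}$, and both have the function $A$ of (3). The schedule built from $r(t)=e^{-\sqrt t}$ therefore satisfies Proposition 1 on every class with geometric decay.

## 4 Application to Sobol' index estimators

Set $\widehat\mu=\widehat\theta_2$. For the index we use the regularization of Kouye and Mazo (2022) with $h=1/T$, followed by projection onto $[0,1]$:

$$
\widehat S_u=\operatorname{proj}_{[0,1]}\frac{\widehat\theta_3-\widehat\theta_2^2}{(\widehat\theta_1-\widehat\theta_2^2)_++1/T}. \tag{8}
$$

**Corollary 1.** *Under Assumption 2, with the schedule (7), uniformly over $\mathcal M_r$,*

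$$
\mathbb E(\widehat\mu-\mu)^2\le(4\sigma^2+o(1))\frac{A(T)^2}T,\qquad
\mathbb E(\widehat S_u-S_u)^2\le\Big(\frac{16\sigma^2S_u(1-S_u)}V+o(1)\Big)\frac{A(T)^2}T .
$$

The main result is that no procedure improves the worst case of these bounds, even by a constant factor.

**Theorem 1.** *Under Assumption 2, as $T\to\infty$,*

$$
\mathcal R_T(\mu;\mathcal M_r)\sim4\sigma^2\frac{A(T)^2}T,\qquad
\mathcal R_T(S_u;\mathcal M_r)\sim\frac{4\sigma^2}v\,\frac{A(T)^2}T .
$$

The idea of the lower bound is to shift the mean of $Y_t$ by a small multiple of $A(t)$. With $N$ calls at one input, times later than $N$ cannot be reached. Times with $r(t)^{-2}\ll N$ reveal little, because there the shift is hidden by a transient that varies from one input to another. Over the remaining times $A$ changes by about one, and its common level is hidden by the variation of $Q$. The procedure thus sees a shift of unit size, while the target moves by about $A(T)$ units.

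The next result shows that the obstruction persists for chains that mix very quickly. It also measures the value of repetitions. Call a procedure *repetition-free* if, whenever it returns to an input, it continues from the last state produced at that input. Inputs and run lengths may still be chosen adaptively. Call a procedure *balanced* if it makes $m$ runs of length $t$ at each of $n$ inputs, for nonrandom integers with $nmt\le T$. In both cases the final estimator is arbitrary.

**Theorem 2.** *Let $0<\gamma<1$. The following hold over $\mathcal D_\gamma$ as $T\to\infty$.*

1. *$\mathcal R_T(\mu;\mathcal D_\gamma)\sim4\sigma^2(\log^*T)^2/T$ and $\mathcal R_T(S_u;\mathcal D_\gamma)\sim4(\sigma^2/v)(\log^*T)^2/T$.*
2. *Among repetition-free procedures, the minimax risk for either target is of exact order $(\log\log T)^2/T$.*
3. *Among balanced procedures, it is of exact order $(\log T)/T$.*

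For the mean, the dependence on the mixing time can also be determined.

**Corollary 2.** *For an integer $\tau\ge1$, let $\mathcal U_\tau$ be the class of all models with outputs in $[-1,1]$ whose $\tau$-step kernels satisfy (1) with $\gamma=1/2$. There are universal constants $c,C,T_0>0$ such that, whenever $T/\tau\ge T_0$,*

$$
c\,\frac\tau T\Big(\log^*\frac T\tau\Big)^2\le\mathcal R_T(\mu;\mathcal U_\tau)\le C\,\frac\tau T\Big(\log^*\frac T\tau\Big)^2 .
$$

## 5 An algorithm and illustrations

By Remark 1, the following algorithm attains the constants of Theorem 1 whenever the bias decays geometrically. It needs no pilot runs.

**Algorithm 1.** Inputs: the group $u$ and a large budget $T$.

1. Compute $A(T)$ from (3), and set $k=\lceil\log A(T)\rceil$.
2. Compute the schedule (7), where $F(t)$ is the smallest power of two that is at least $\{\log(k^3t)\}^2/4$.
3. For $\ell=0,\dots,L$, draw $n_\ell$ blocks and compute $D_\ell$ on each.
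4. Form $\widehat\theta$ by (5), and return $\widehat\theta_2$ and $\widehat S_u$ from (8).

**Geometric decay.** Since $\log^*T$ grows so slowly, the asymptotic constant should not be read as a prediction at feasible budgets. The finite-sample bound (6) shows what a few levels achieve. Take $k=2$. One level with $t_0$ a suitable multiple of $\log T$ gives an MSE of $O((\log T)/T)$. Two levels, with $t_1$ and $t_0$ suitable multiples of $\log T$ and $\log\log T$, give $O((\log\log T)/T)$. By Theorem 2, this worst-case order is already better than that of every repetition-free procedure.

**Bias of order $1/t$.** With one level, (6) reduces to $C(t_0/T+t_0^{-2})$. This is the familiar trade-off leading to $T^{-2/3}$. In the schedule (7), each run length is roughly the square of the previous one. The minimax risk for $S_u$ is asymptotic to $4(\sigma^2/v)(\log_2\log T)^2/T$.

## 6 Conclusion

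For the black-box classes studied here, the price of initialization bias is the square of the number of iterations of $t\mapsto r(t)^{-2}$ needed to reach the budget. An optimal design uses a few widely separated run lengths and, at each level, spends equal effort on long runs and on repetitions of shorter ones.

The lower bounds are worst-case statements. They do not apply when the model is known to be smooth in its inputs, or when a coupling is available. We have not treated unbounded outputs, and we have not determined the risk for reversible chains started near equilibrium.

## A Proofs of Proposition 1 and Corollary 1

Constants and $o(1)$ terms in this appendix are uniform in the model. Assumption 2 implies that

$$
s,t\ge2,\quad A(t)-A(s)\ge\delta>0\quad\Longrightarrow\quad s\le t^{\exp(-\delta/C_A)}. \tag{9}
$$

**The schedule.** Let $t\ge\sqrt{A(T)}$ and $s=F(t)$. As $T\to\infty$ we have $s\to\infty$, uniformly in $t$, and $r(s/2)^{-2}<k^3t\le r(s)^{-2}$. Moreover $A(s)-A(s/2)=o(1)$, and $A(k^3t)-A(t)=o(1)$ because $\log k=o(\log t)$. Hence

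$$
A(F(t))=A(t)-1+o(1).
$$

By (9), $F(t)\le t^{\lambda_0}$ for a fixed $\lambda_0<1$. The iteration therefore stops, and $t_0\to\infty$. Since $A(t_0)=o(A(T))$, we get $L\sim A(T)$. Since $t_L\le T^{\lambda_0}$, we also get $\min_\ell n_\ell\to\infty$.

**Variance of one level.** Consider either term $\Theta(t,m)$ of $D_\ell$, where $\ell\ge1$. In both cases $mt=t_\ell$. Given the block, the errors $e_j=y_j-Q^{(t)}(X^j)$ and $e_j'=y_j'-Q^{(t)}(X^j)$ are independent and centered. By Assumption 1(b), their variances are at most

$$
\rho_\ell=\frac{\sigma^2+K/(kt_0)}{kt_\ell}.
$$

With $\bar e_j=(e_j+e_j')/2$,

$$
\omega^\top\{\Theta(t,m)-\Phi(Q^{(t)})\}
=\frac1k\sum_jc_j\bar e_j+\frac{\omega_1}k\sum_je_je_j'+\frac{\omega_3}{k(k-1)}\sum_{i\ne j}\bar e_i\bar e_j,
$$

where

$$
c_j=2\omega_1Q^{(t)}(X^j)+\omega_2+\frac{2\omega_3}{k-1}\sum_{i\ne j}Q^{(t)}(X^i).
$$

The three sums are conditionally orthogonal. The second moment of the left side is thus at most $\rho_\ell\mathbb Ec_1^2/(2k)+\|\omega\|^2\rho_\ell^2/k$.

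Given $X^1$, the average of $Q(X^i)$ over $i\ne1$ has mean $Q_u$ and variance at most $B^2/(k-1)$. Therefore $\mathbb Ec_1^2\le\Gamma(\omega)+C\|\omega\|^2(1/k+r(t_0))$. By (4), the conditional mean of $D_\ell$ has norm at most $Cr(t_{\ell-1})$. The two terms of $D_\ell$ are conditionally independent, so

$$
\operatorname{Var}(\omega^\top D_\ell)\le\frac{\rho_\ell}k\Big\{\Gamma(\omega)+C\|\omega\|^2\Big(\frac1k+r(t_0)+\rho_\ell\Big)\Big\}+C\|\omega\|^2r(t_{\ell-1})^2. \tag{10}
$$

Also $D_0$ is bounded, and (4) gives $\|\mathbb E\widehat\theta-\theta\|\le Cr(t_L)$. These facts hold for any schedule and prove (6).

**Summation.** Under (7) we have $r(t_{\ell-1})^2\le1/(k^3t_\ell)$, with $k\to\infty$ and $t_0\to\infty$. By (10), uniformly in $\ell\ge1$,

$$
\frac{\operatorname{Var}(\omega^\top D_\ell)}{n_\ell}\le\{4\sigma^2\Gamma(\omega)+o(1)\|\omega\|^2\}\frac{L+1}T .
$$

Level zero contributes $O(\|\omega\|^2k^2A(T)^{3/2}/T)$, and the squared bias is $O(\|\omega\|^2/T)$. Summing proves the first claim of Proposition 1.

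The vector $\widehat\theta-\mathbb E\widehat\theta$ is a sum of independent centered vectors of norm at most $C/\min n_\ell$. Their total variance is $\Sigma=O(A(T)^2/T)$. Its fourth moment is at most $3\Sigma^2+C\Sigma/(\min n_\ell)^2$, which proves the second claim. ∎

**Proof of Corollary 1.** For $\mu$, take $\omega=(0,1,0)$, for which $\Gamma(\omega)=1$. For $S_u$, let $\Delta=\widehat\theta-\theta$. On a ball around $\theta$ whose radius depends only on $B$ and $v$, the denominator of $g$ is at least $v/2$. Use Taylor's formula on this ball and $|\widehat S_u-S_u|\le1$ outside it. This gives

$$
|\widehat S_u-S_u|\le|\nabla g(\theta)^\top\Delta|+C\|\Delta\|^2+C/T,
\qquad |\widehat S_u-S_u|\le C(\|\Delta\|+1/T). \tag{11}
$$

Since $\nabla g(\theta)=V^{-1}(-S_u,\,-2\mu(1-S_u),\,1)$,

$$
\Gamma(\nabla g(\theta))=\frac4{V^2}\,\mathbb E\{Q_u-\mu-S_u(Q-\mu)\}^2=\frac{4S_u(1-S_u)}V .
$$

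Apply Minkowski's inequality to the first bound in (11), and use Proposition 1. ∎

## B Proof of Theorem 1

The upper bounds follow from Corollary 1. For the lower bounds we may replace $r$ by $\min(r,1)$, and assume that estimates lie in the range of the target.

### An auxiliary experiment

Fix $\delta\in(0,1)$ and $0<\alpha<\min(1/2,\sigma/10)$. Constants may now depend on $\delta$ and $\alpha$. Let $U$ have density $\chi(z)\propto\exp\{-1/(1-z^2)\}$ on $(-1,1)$, and put $\psi=-\chi'/\chi$. All moments of $\psi(U)$ are finite. Define

$$
j(t)=\lceil\log_2t\rceil,\qquad J=\max\{j:r(2^j)\ge T^{-1/4}\}.
$$

Let $0=f_0\le f_1\le\cdots$ be a sequence with $f_j=H$ for $j\ge J$, where $H=O(\log\log T)$.

There is an unknown parameter $|\vartheta|\le T^{-1/3}$, and there are $T$ *cells*. Cell $c$ carries hidden variables $U_{c,*},U_{c,0},\dots,U_{c,J-1}$, all independent copies of $U$. It also has a sign $s_c\in\{-1,1\}$, which the observer chooses before first using the cell. Put

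$$
q_c=\vartheta s_cH+\alpha U_{c,*},\qquad
b_c(t)=\vartheta s_c(f_{j(t)}-H)+\alpha r(2^{j(t)})U_{c,j(t)}\quad\text{if }j(t)<J,
$$

and $b_c(t)=0$ if $j(t)\ge J$. For large $T$ we have $|\vartheta|H\le\alpha r(2^J)$, so that

$$
|q_c|\le2\alpha,\qquad|b_c(t)|\le2\alpha r(t)\le r(t). \tag{12}
$$

At each of $T$ steps the observer chooses a cell $c$, an integer depth $t\ge1$ and a shift $\nu\in[-\alpha,\alpha]$. The observer receives a fresh variable $y\in\{-\sigma,\sigma\}$ with mean $q_c+b_c(t)+\nu$. There is one restriction: *the $i$-th observation of a cell has depth at most $i$.*

For a deterministic observer, the data are $T$ binary outcomes with a smooth positive likelihood. Let $I(\vartheta)$ be their Fisher information, with the hidden variables integrated out.

**Lemma B.1.** *There is an integer $j_*\ge1$, independent of $T$, with the following property. If*

$$
f_j=A\big(2^{(j\vee j_*)\wedge J}\big)-A(2^{j_*}),
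$$

*then for large $T$, every deterministic observer and every $|\vartheta|\le T^{-1/3}$,*

$$
I(\vartheta)\le T\Big(\frac{1+\delta}{2\sqrt{\sigma^2-25\alpha^2}}+\sqrt{2\delta}\Big)^2 .
$$

The lemma is proved below. Since $r(2^J)^{-2}\le\sqrt T<r(2^{J+1})^{-2}$, Assumption 2 gives $H=A(T)+O(1)$ for this sequence.

### A family of models

Choose one coordinate in $u$ and one outside $u$. Let $\varepsilon_1$ and $\varepsilon_2$ be $\{-1,1\}$-valued step functions of these respective coordinates, with means $0$ and $1/\sqrt2$. Put

$$
Q_0=\sqrt v\,\varepsilon_1(\sqrt2-\varepsilon_2).
$$

Take $s\equiv1$ if the target is $\mu$, and $s=\varepsilon_1\varepsilon_2$ if it is $S_u$. We have $|Q_0|<3\sqrt v$, $\mathbb EQ_0=0$, $\mathbb EQ_0^2=v$ and $\mathbb E[Q_0s]=0$. Furthermore,

$$
\mathbb E[Q_0\mid X_u]=\sqrt{v/2}\,\varepsilon_1,\qquad\mathbb E[\varepsilon_1\varepsilon_2\mid X_u]=\varepsilon_1/\sqrt2 .
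$$

Partition $[0,1]^p$ by a finite product grid on whose cells $\varepsilon_1$ and $\varepsilon_2$ are constant. Give each cell $c$ the sign $s_c$ that $s$ takes on it, and independent hidden variables as above. Draw $\vartheta$ independently, with the law of $T^{-1/3}U$.

These variables define a model. A call at $x\in c$ from a state $(\cdot,x,t-1)$, $t\ge2$, returns $(Q_0(x)+y,x,t)$, where $y\in\{-\sigma,\sigma\}$ has mean $q_c+b_c(t)$. A call from any other state, including $w_0$, does the same with $t=1$.

The outputs of a run are independent, are bounded by $B$, and have variance at most $\sigma^2$. By (12), Assumptions 1(a) and 1(b) hold, with

$$
Q=Q_0+\vartheta Hs+\alpha G,\qquad G(x)=U_{c,*}\quad(x\in c).
$$

Fix $T$ and let the mesh of the grid tend to zero. For bounded $\phi$, the prior second moments of $\int G\phi$ and $\int G^2-\mathbb EU^2$ tend to zero, by independence across cells. The prior mean of $\int(\int G\,dx_{\sim u})^2dx_u$ tends to zero for the same reason. Consequently Assumption 1(c) holds with prior probability tending to one, because the limit of $V$ is at least $v+\alpha^2\mathbb EU^2$. Also the target minus $\Psi(\vartheta)$ tends to zero in probability, where

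$$
\Psi(\vartheta)=\vartheta H\ \text{ for }\mu,\qquad
\Psi(\vartheta)=\frac{(\sqrt v+\vartheta H)^2}{2(v+\vartheta^2H^2+\alpha^2\mathbb EU^2)}\ \text{ for }S_u. \tag{13}
$$

Losses are bounded. The maximal risk of a procedure over $\mathcal M_r$ is therefore at least its Bayes risk for $\Psi(\vartheta)$, up to a term that vanishes with the mesh.

For every grid, the procedure can be simulated in the auxiliary experiment. Number the cells in order of first use and take $\nu=0$. The restriction on depths holds because reaching depth $t$ at $x$ takes $t$ calls at $x$. Condition on the randomization of the procedure and apply the van Trees inequality (Appendix E). We obtain

$$
\mathcal R_T\ge\frac{(\mathbb E\Psi'(\vartheta))^2}{\sup I+T^{2/3}\,\mathbb E\psi(U)^2}, \tag{14}
$$

where the supremum is over $\vartheta$ and deterministic observers.

For $\mu$ we have $\Psi'=H$. For $S_u$ we have $\Psi'=H\{\sqrt v/(v+\alpha^2\mathbb EU^2)+o(1)\}$, uniformly in $\vartheta$. Insert Lemma B.1 into (14) and multiply by $T/A(T)^2$. Letting $T\to\infty$ and then $\alpha,\delta\to0$ gives the constants $4\sigma^2$ and $4\sigma^2/v$. ∎

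### Proof of Lemma B.1

**Step 1: the score of a cell.** This step holds for any sequence $(f_j)$ allowed in the experiment. As in Lee and Valiant (2021), we first separate the contributions of the sampled units.

Suppose cell $c$ has been observed $N$ times in total, at depths $t_i\le i$, with outcomes $y_i$ and means $m_i$. The likelihood of all the data is $\prod_cp_c$, where $p_c$ is the average of $\prod_{i\le N}(1+y_im_i/\sigma^2)/2$ over the hidden variables of the cell.

The score $\Lambda_c=\partial_\vartheta\log p_c$ is the sum of the one-step conditional scores over the steps at which $c$ is observed. These are martingale differences, and the cell is chosen predictably. Hence

$$
I(\vartheta)=\sum_{c=1}^T\mathbb E\Lambda_c^2 . \tag{15}
$$

Drop the index $c$ and put $\zeta_i=y_i/(\sigma^2+y_im_i)$. These variables are bounded by a constant. Given the past and all hidden variables, $\zeta_i$ is centered with variance

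$$
\frac1{\sigma^2-m_i^2}\le\frac1{\sigma^2-25\alpha^2}.
$$

Write $\langle\cdot\rangle$ for conditional expectation given all the data, at the fixed value of $\vartheta$. Differentiation in $\vartheta$, and integration by parts in $U_*$ and in $U_j$ for $j<J$, give

$$
s\Lambda=\Big\langle\sum_{i\le N}f_{j(t_i)}\zeta_i\Big\rangle,\qquad
\Big\langle\sum_{i\le N}\zeta_i\Big\rangle=\frac{\langle\psi(U_*)\rangle}\alpha,\qquad
\Big\langle\sum_{i:\,j(t_i)=j}\zeta_i\Big\rangle=\frac{\langle\psi(U_j)\rangle}{\alpha r(2^j)}. \tag{16}
$$

These identities hold for each realization of the data. They may therefore be combined with coefficients that depend on $N$.

**Step 2: decomposition.** Let $\kappa=(1+\delta)/2$. For $n\ge1$ and $j\le j(n)$, define

$$
e_n(j)=\kappa-\min(f_{j(n)}-f_j,\,2\kappa),\qquad d_n(j)=(f_{j(n)}-f_j-2\kappa)_+ .
$$

Then $f_j=(f_{j(n)}-\kappa)+e_n(j)-d_n(j)$. Also $|e_n(j)|\le\kappa$, and $d_n(j)=0$ for $j\ge J$. Put

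$$
M=\sum_{i\le N}e_i(j(t_i))\,\zeta_i,\qquad
R_n=\sum_{i\le n\wedge N}(e_n-e_i)(j(t_i))\,\zeta_i,
$$

$$
\Pi_n=\frac{f_{j(n)}-\kappa}\alpha\,\psi(U_*)-\sum_{j<J,\ j\le j(n)}\frac{d_n(j)}{\alpha r(2^j)}\,\psi(U_j).
$$

By (16), $s\Lambda=\langle M+R_N+\Pi_N\rangle$ when $N\ge1$. If $N\le2^{j_*}$, every $f_{j(t_i)}$ vanishes and $\Lambda=0$. Therefore

$$
|\Lambda|\le\Big\langle|M|+|R_N+\Pi_N|\,\mathbf 1\{N>2^{j_*}\}\Big\rangle . \tag{17}
$$

The coefficients in $M$ are predictable, so

$$
\mathbb EM^2\le\frac{\kappa^2\,\mathbb EN}{\sigma^2-25\alpha^2}. \tag{18}
$$

Since $N$ depends on the data, we bound the two remainders for all $n$ at once. The constants in the next two steps do not depend on $j_*$, $T$, $\vartheta$ or the observer.

**Step 3: the term $R_n$.** For $i\le n$ we have $|e_n-e_i|\le\min(f_{j(n)}-f_{j(i)},2)$. For $\sqrt n<i\le n$, Assumption 2 gives

$$
f_{j(n)}-f_{j(i)}\le C_A\log\frac{j(n)}{j(i)}\le C\,\frac{j(n)-j(i)}{\log n}.
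$$

Since $\sum_{i\le n}(j(n)-j(i))^2\le Cn$, it follows that

$$
\sum_{i\le n}\max_{j\le j(i)}|e_n(j)-e_i(j)|^2\le4\sqrt n+\frac{Cn}{(\log n)^2}\le\frac{C'n}{(\log n)^2}\qquad(n\ge2).
$$

For fixed $n$, the summands of $R_n$ are martingale differences along the successive visits to the cell. Azuma's inequality and the bound $|R_n|\le Cn$ yield

$$
\mathbb E\big[R_n^2\,\mathbf 1\{R_n^2>\delta n/4\}\big]\le Cn^2\exp\{-c(\log n)^2\}. \tag{19}
$$

**Step 4: the term $\Pi_n$.** If $d_n(j)>0$, then $A(2^{j(n)})-A(2^j)>1+\delta$. For $j$ larger than a constant, Assumption 2 then gives

$$
A(2^{j(n)})-A\big(r(2^j)^{-2}\big)\ge\delta/2 .
$$

By (9), $r(2^j)^{-2}\le(2n)^\lambda$, where $\lambda=\exp(-\delta/(2C_A))<1$. For the remaining $j$, $r(2^j)^{-2}$ is bounded.

The sum defining $\Pi_n$ has $O(\log n)$ terms, and $d_n(j)\le f_{j(n)}\le C\log n$. For every integer $q\ge1$, Minkowski's inequality therefore gives $\mathbb E\Pi_n^{2q}\le C_q(\log n)^{4q}n^{\lambda q}$. Hence

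$$
\mathbb E\big[\Pi_n^2\,\mathbf 1\{\Pi_n^2>\delta n/4\}\big]\le C_q(\log n)^{4q}\,n^{1-(1-\lambda)q}. \tag{20}
$$

**Step 5: summation.** Take $q>2/(1-\lambda)$. The bounds (19) and (20) are then summable in $n$. We can thus choose $j_*$ so large that

$$
\sum_{n>2^{j_*}}\mathbb E\big((R_n+\Pi_n)^2-\delta n\big)_+\le\delta .
$$

It follows that

$$
\mathbb E\big[(R_N+\Pi_N)^2\,\mathbf 1\{N>2^{j_*}\}\big]\le\delta\,\mathbb EN+\delta .
$$

There are $T$ cells and their counts add up to $T$, so these bounds add up to $2\delta T$. Combining this with (15), (17) and (18), by the inequalities of Jensen and Minkowski, proves the lemma. ∎

## C Proof of Theorem 2

### All procedures

The upper bounds follow from (2) and Theorem 1. The models of Appendix B contain a clock and do not satisfy (1). We replace them by Doeblin chains that reveal no more information.

Take $r(t)=\eta^{t^2}$, whose function $A$ is (3). Choose $\eta\le\alpha/2$ so small that

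$$
2\eta/\sigma+2\sum_{i\ge1}\eta^{2i+1}\le\gamma .
$$

Let $d=2^J$ and $\mathcal Z=\prod_{i\le d}[-2r(i),2r(i)]$. At $x\in c$, a transition from a vector $z\in\mathcal Z$ draws $y\in\{-\sigma,\sigma\}$ with mean $q_c+z_1$. It also forms

$$
z_i'=z_{i+1}+\xi_i\qquad(1\le i\le d),
$$

where $z_{d+1}=0$ and the $\xi_i$ are independent and uniform on $[-r(i),r(i)]$. Then $z'\in\mathcal Z$.

The vector is stored in masked form. Add to the prior independent uniform vectors $K_1,\dots,K_{T^4}\in[0,1)^d$; in each model they are constants. The transition draws $\iota$ uniformly from $\{1,\dots,T^4\}$ and returns the state

$$
\big(Q_0(x)+y,\ \ x,\ \ \iota,\ \ z'+K_\iota \bmod 1\big).
$$

Since $\mathcal Z\subset(-1/2,1/2)^d$, the kernel $P_x$ can recover $z'$ from this state. From any state that does not encode the input $x$ and a vector of $\mathcal Z$, including $w_0$, it uses $z=(b_c(1),\dots,b_c(d))$.

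*Condition (1).* The total variation distance between the transitions from $z,\tilde z\in\mathcal Z$ is at most

$$
\frac{|z_1-\tilde z_1|}{2\sigma}+\sum_{i\le d}\frac{|z_{i+1}-\tilde z_{i+1}|}{2r(i)}\le\gamma .
$$

*Assumption 1(b).* Let $\xi^{(s)}$ be the noise drawn at the $s$-th transition of a run. The $t$-th transition uses $z_1=b_c(t)+\nu_t$, where

$$
\nu_t=\sum_{i=1}^{(t-1)\wedge d}\xi_i^{(t-i)},\qquad|\nu_t|\le2\eta\le\alpha .
$$

Different $\nu_t$ involve disjoint sets of noise variables. The outputs of a run are thus independent and have the same law as in Appendix B. In particular (b) holds, and $Q$ is unchanged.

*Reduction.* The probability that two calls draw the same $\iota$ is at most $T^{-2}$. Until this happens, the experiment can be coupled exactly with one that uses a fresh mask at every call. In that experiment, the last two components of the returned states are independent uniform noise.

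An observer in the auxiliary experiment can generate this noise and all the $\xi$'s. The observer can also record the ancestry of every state, and so compute the depth $t$ and the shift $\nu$ of each call, including calls that branch. Hence (14) holds over $\mathcal D_\gamma$ up to an additive term $O(T^{-2})$. Part 1 follows as in Appendix B.

### Repetition-free procedures

*Upper bound.* Take $k=2$ and make one run at each input of a block. Let $\Theta'(t)=\Phi(y,y')$, where $y_j$ and $y_j'$ are the averages of the $j$-th run over $(t,2t]$ and $(3t,4t]$. By (2),

$$
\|\mathbb E\Theta'(t)-\theta\|\le C\gamma^t,\qquad\mathbb E\|\Theta'(t)-\Phi(Q)\|^2\le C/t .
$$

The difference $\Theta'(2^\ell)-\Theta'(2^{\ell-1})$, computed from the same two runs, has cost $O(2^\ell)$ and variance $O(2^{-\ell})$. Let $L$ be the least integer with $\gamma^{2^L}\le1/T$, so that $L=O(\log\log T)$. Share the budget equally among $\Theta'(1)$ and the $L$ differences. The MSE for $\theta$ is $O(L^2/T)$, and (11) transfers this to $S_u$.

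*Lower bound.* Use the Doeblin models above with $f_j=\min(j,J)$. Then $H=J$, which is of exact order $\log\log T$.

Fix a repetition-free procedure. Consider the experiment in which every distinct input has its own hidden variables. Its law does not depend on the grid. It can be coupled with the grid experiment until two distinct queried inputs fall in the same cell. The probability of this event tends to zero with the mesh, by dominated convergence. In (14) we may therefore restrict to observers with $t_i=i$ in every cell. It remains to show that $I(\vartheta)\le CT$ for them.

Put $Z_n=\sum_{i\le n}\zeta_i$. For $N\ge1$, (16) and summation by parts give

$$
s\Lambda=\Big\langle\frac{f_{j(N)}}\alpha\,\psi(U_*)-\sum_{j<J:\ 2^j<N}Z_{2^j}\Big\rangle .
$$

Let $Z^*=\max_{n\le N}\big|\sum_{i\le n}i^{-1/4}\zeta_i\big|$. A second summation by parts gives $|Z_n|\le2n^{1/4}Z^*$. The sum in the last display is thus at most $CN^{1/4}Z^*$ in absolute value. By the Burkholder–Davis–Gundy inequality,

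$$
\mathbb E(Z^*)^4\le C\,\mathbb E\Big(\sum_{i\le N}i^{-1/2}\Big)^2\le C\,\mathbb EN .
$$

Since also $f_{j(N)}^4\le CN$,

$$
\mathbb E\Lambda^2\le C\,\mathbb E\{N+\psi(U_*)^4+(Z^*)^4\}\le C(\mathbb EN+1).
$$

Now (15) gives $I(\vartheta)\le CT$, and (14) gives the lower bound $cJ^2/T$.

### Balanced procedures

*Upper bound.* Use blocks of two inputs and two runs per input, of the least length $t$ with $\gamma^t\le1/T$. Apply $\Phi$ to the last outputs and average over blocks. The bias is $O(1/T)$ and the variance is $O(t/T)$. Conclude by (11).

*Lower bound.* Take $Q_0$ and $s$ from Appendix B. Suppose first that $\gamma^t\ge T^{-1/4}$. Consider a chain whose age starts at zero, increases by one with probability $\gamma$, and is otherwise reset to zero. Its output is

$$
Q_0(x)+\epsilon\,s(x)\,\mathbf 1\{\text{age}>t\}.
$$

It belongs to $\mathcal D_\gamma$ for $\epsilon=0$ and for a small $\epsilon>0$ that does not depend on $t$. Runs of length $t$ have the same law in these two models. Since $Q=Q_0+\epsilon\gamma^{t+1}s$, their targets differ by at least $c\gamma^t$. The maximal risk is then at least $cT^{-1/2}$.

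If $\gamma^t<T^{-1/4}$, then $n\le CT/\log T$. On the grid of Appendix B, take the models whose output is constant in time and equal to $Q_0+\vartheta s+\alpha G$. Let $\vartheta$ have the law of $\alpha n^{-1/2}U$. The procedure uses at most $n$ cells. By symmetry of $U$, it can be simulated from $n$ independent observations of $\vartheta+\alpha U$, whose Fisher information is $O(n)$. The limiting target is (13) with $H=1$, and for small $\alpha$ its derivative is bounded below by a positive constant. The van Trees inequality gives a risk of at least $c/n\ge c'(\log T)/T$. ∎

## D Proof of Corollary 2

For the upper bound, apply Proposition 1 to the $\tau$-step chain with budget $\lfloor T/\tau\rfloor$. By (2), that chain satisfies Assumptions 1(a) and 1(b) with universal constants.

For the lower bound, take $\mathcal D_{1/4}$ with $B=1$, $\sigma=1/2$, $v=1/36$ and $K=0$. Replace each kernel by the one that stays in place with probability $1-1/\tau$ and otherwise moves according to $P_x$. This leaves $Q$ unchanged. The new $\tau$-step kernel satisfies (1) with constant $(1-3/(4\tau))^\tau<1/2$, so the new model lies in $\mathcal U_\tau$.

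A procedure with budget $T$ for the new model can be simulated with a binomial$(T,1/\tau)$ number of calls to the original one. This number exceeds $2T/\tau$ with probability at most $e^{-T/(3\tau)}$. Hence

$$
\mathcal R_T(\mu;\mathcal U_\tau)\ge\mathcal R_{\lceil2T/\tau\rceil}(\mu;\mathcal D_{1/4})-4e^{-T/(3\tau)},
$$

and Theorem 2 applies. ∎

## E The van Trees inequality

We use the following special case.

**Theorem E.1** (Gill and Levit, 1995). *Let $p_\vartheta$, $|\vartheta|\le w$, be probability densities that are continuously differentiable in $\vartheta$, with centered scores and bounded Fisher information $I(\vartheta)$. Let $\vartheta$ have the law of $wU$, with $U$ and $\psi$ as in Appendix B, and let $\Psi$ be continuously differentiable. Then every estimator $\widehat\Psi$ satisfies*

$$
\mathbb E\{\widehat\Psi-\Psi(\vartheta)\}^2\ge\frac{\{\mathbb E\Psi'(\vartheta)\}^2}{\mathbb EI(\vartheta)+w^{-2}\,\mathbb E\psi(U)^2}.
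$$
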